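# How Far Can the Spatial Reuse Be Estimated from the Degree Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bermolen, Jonckheere, Larroca and Moyal estimate the spatial reuse of RTS/CTS scheduling from the degree distribution of the interference graph. We determine how dense a network can be before this estimate fails. We study their ideal protocol on inhomogeneous random graphs with a fixed bounded kernel, $N$ nodes on average, and expected degree $N^\alpha$ at every location, where $0<\alpha<1$. These graphs all have the same Poisson degree law and vanishing clustering. If
$$\alpha<\frac{2\sqrt7-1}{7}=0.613\ldots,$$
the estimate is asymptotically exact for every kernel. For every larger $\alpha$, networks with two classes of nodes exceed it by an arbitrarily large constant factor, and their normalized spatial reuse has a random limit. We also find the exact threshold for Poisson networks on a planar torus with a non-increasing connection function, provided the kernel is positive, Lipschitz and has no vanishing Fourier coefficient.

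## 1. Introduction

In a wireless network that uses the RTS/CTS handshake, a successful exchange silences the neighbors of both the sender and the receiver. The proportion of simultaneous transmissions, called the spatial reuse, is therefore the outcome of a random greedy construction of an induced matching in the interference graph.

Bermolen, Jonckheere, Larroca and Moyal [1] proposed to compute it on a configuration model with the same degree distribution. Their limit theorem keeps this distribution fixed while the network grows. Their simulations suggest a wider scope: on spatial graphs, the estimate becomes accurate once the links are noisy enough. They attribute the remaining error to correlations such as common neighbors, and they ask for error bounds and comparison results for spatial models. This raises the question of how far the estimate can be extended when two given nodes are very unlikely to be linked.

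Three lines of work are related to this question.

- Greedy independent sets are understood on configuration models [2, 3], on regular graphs of large girth [4], and under local convergence [5]. These results concern the sparse, locally convergent regime.
- Growing degrees have been treated on homogeneous graphs. For $G(N,p)$, Dhawan, Kızıldağ, Maitra, Mao and Wee [6] show that a greedy algorithm finds an induced matching of about half the maximum size, and that no online algorithm does better. For growing $Np$ and small $p$, this size is the value predicted by [1].
- In physics, soft repulsive particles are known to form clusters when the Fourier transform of their interaction takes negative values [7, 8]. Localization has been proved for sequential growth models with attractive rates [9], while the survey [10] lists a repulsive version as open. These models have no handshake, but they contain the idea that repulsion can destabilize a uniform state.

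We show that such an instability sets the limit of the method. We consider graphs defined by a bounded kernel $W$, in which a node at any location has a Poisson number of neighbors with mean $\nu=N^\alpha$. The estimate of [1] is thus the same for all $W$. Put
$$\gamma(\lambda)=-\tfrac12\lambda(1+\lambda)(2-\lambda),\qquad \Gamma=\max\bigl(\{0\}\cup\{\gamma(\lambda):\lambda\text{ an eigenvalue of }W\}\bigr),\qquad \alpha_W=\frac1{1+2\Gamma}.$$
The cubic $\gamma$ comes from the rule that the sender is chosen first and then picks a receiver.

Our contributions are as follows. In Sec. 4 we prove that the estimate is asymptotically exact whenever $\alpha<\alpha_W$. In Sec. 5.1 we compute the limit law of the spatial reuse for $\alpha>\alpha_W$ when the kernel is positive and has two classes. Together, these results give an all-or-nothing transition at $\alpha_*=(2\sqrt7-1)/7$: below it the estimate is exact for every kernel, and above it the error is unbounded over kernels. In Sec. 5.2 we show that $\alpha_W$ is also the exact threshold for the planar networks described in the abstract. Examples include log-normal fading of any variance combined with random link blockage, on all large tori outside a countable set of sizes. We do not treat the critical value $\alpha=\alpha_W$.

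## 2. Context and assumptions

Let $(S,\pi)$ be a standard probability space of locations. We write $\langle f\rangle=\int f\,d\pi$ and $\langle f,g\rangle=\langle fg\rangle$. The supremum norm is $\|\cdot\|$ and the $L^1(\pi)$ norm is $\|\cdot\|_1$.

A *kernel* is a bounded symmetric measurable function $W:S^2\to[0,\infty)$ such that $\int W(x,y)\,\pi(dy)=1$ for all $x$. The operator $Pf(x)=\int W(x,y)f(y)\,\pi(dy)$ is compact and self-adjoint on $L^2(\pi)$, with spectrum in $[-1,1]$. It is also bounded from $L^1$ to $L^\infty$. By the eigenvalues of $W$ we mean those of $P$.

Fix $W$ and $\alpha\in(0,1)$, and let $N\to\infty$. Set
$$\nu=N^\alpha,\qquad p=\nu/N=\nu^{-\beta},\qquad \beta=1/\alpha-1 .$$
Then $\alpha<\alpha_W$ is equivalent to $\beta>2\Gamma$. The nodes form a Poisson process of intensity $N\pi$. Nodes at $x$ and $y$ are neighbors with probability $pW(x,y)$, independently over pairs, as in [11]. A typical node has degree exactly Poisson$(\nu)$, and two of its neighbors are adjacent with probability $O(p)$.

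The protocol is the ideal one of [1, Sec. 3.1]. All nodes start unexplored and draw independent uniform timers in $[0,1]$. When the timer of an unexplored node expires, that node becomes a sender and leaves the unexplored set. If it has no unexplored neighbor, its attempt fails. Otherwise it chooses one uniformly as its receiver, and the receiver and all neighbors of the two nodes leave the unexplored set. Let $\Theta$ be the number of successes divided by $N$.

For Poisson degrees, the differential equation of [1, Sec. 5.2] gives the estimate
$$\theta(\nu)=\frac1\nu\int_0^\nu\frac{1-e^{-z}}{1+2z-ze^{-z}}\,dz\sim\frac{\log\nu}{2\nu}.$$
It predicts about $(\log\nu)/(2p)$ successes.

Our lower bounds use the following condition. The result below the threshold does not need it.

**Assumption 2.1.** We have $\inf W>0$. Moreover, either $S$ is finite, or $S$ is a flat torus and $W$ is Lipschitz.

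The letters $c,C$ denote positive constants that do not depend on $N$. All inequalities involving $N$ are meant for large $N$.

A *density* is a function $u$ with $\langle u\rangle=1$ that is bounded above and bounded away from $0$. To a density we attach
$$w=Pu,\qquad r=P(u/w),\qquad b=ur,\qquad a=\tfrac12(u+b),\qquad J(u)=-\langle\log u\rangle .$$
If the unexplored nodes have density $u$, then $b$ is the density of the next receiver, and $a$ is that of a random endpoint of the next transmission. Since $J=\langle u-1-\log u\rangle$ is a relative entropy, Pinsker's inequality gives
$$\|u-1\|_1\le\sqrt{2J},\qquad \|\log u\|_1\le J+\sqrt{2J}.\tag{1}$$

## 3. Preliminaries

### 3.1. A Markov description of the unexplored nodes

Start from $t_0=0$ and $U_0\equiv1$. Given $(t_k,U_k)$, put $z_k=\nu\langle U_k\rangle$ and $u_k=U_k/\langle U_k\rangle$. Let $w_k,a_k,J_k$ be the quantities attached to $u_k$. The next step is as follows.

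1. Draw an exponential variable $t_{k+1}-t_k$ of mean $p/z_k$ and, independently, a sender location $X$ with law $u_k\pi$.
2. Declare a failure with probability $\exp(-(1-t_{k+1})z_kw_k(X))$. Otherwise draw a receiver location $Y$ with law $W(X,y)u_k(y)\pi(dy)/w_k(X)$.
3. Put $U_{k+1}=U_k\,(1-pW(X,\cdot))\,(1-pW(Y,\cdot))$, omitting the last factor after a failure.

Let $\mathcal F_k$ record the times, locations and outcomes of the first $k$ steps.

**Lemma 3.1.** *Stopped when the time exceeds $1$, this chain describes the successive attempts of the protocol. Given $\mathcal F_k$, the unexplored nodes and their timers form a Poisson process of intensity $NU_k(x)\pi(dx)\,dt$ on $S\times(t_k,1]$.*

*Proof.* We argue by induction, noting that no edge between two unexplored nodes has been examined. The first remaining timer gives step 1, and the later points remain Poisson. Adjacency to the sender splits them into two independent Poisson processes. The neighbors have mean number $(1-t_{k+1})z_kw_k(X)$, which gives step 2. Thinning the non-neighbors by adjacency to the receiver gives step 3. ∎

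From now on we replace $1-t_{k+1}$ in step 2 by $\max(1-t_{k+1},1/2)$ and run the chain forever. This changes nothing before time $1/2$. The conditional failure probability $q_k$, given $\mathcal F_k$, now satisfies
$$q_k\le\exp(-z_k\inf w_k/2).\tag{2}$$

### 3.2. Drift and fluctuations

Put $s_k=2pk$ and $\epsilon=\sqrt p\,\log^2\nu$. We only consider steps with $s_k\le C_0\log\nu$, where $C_0=1$ in Sec. 4.1 and $C_0=3/\inf W$ afterwards.

The increment $\log U_{k+1}-\log U_k$ is uniformly $O(p)$. Its conditional mean is $-2pPa_k+O(p^2+pq_k)$. Let $M_k(x)$ be the sum of the first $k$ centered increments at $x$. Then
$$\log U_k=-s_k+g_k+m_k,\qquad g_k=2p\sum_{j<k}(1-Pa_j),\qquad e_k:=\|m_k-M_k\|\le Cp\sum_{j<k}(p+q_j).\tag{3}$$
We have $\langle g_k\rangle=0$, so
$$\log u_k+J_k=g_k+m_k-\langle m_k\rangle,\qquad \log z_k=\log\nu-s_k+J_k+\langle m_k\rangle.\tag{4}$$
Each step lowers $\langle\log U_k\rangle$ by at most $2p+Cp^2$. By Jensen's inequality we therefore always have
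$$z_k\ge\tfrac12\nu e^{-s_k}.\tag{5}$$

For fixed $x$ and $k$, Azuma's inequality gives $\mathbb P(|M_k(x)|>\epsilon/2)\le2e^{-c\log^3\nu}$. By a union bound and Markov's inequality, there is an event $\mathcal G$ of probability at least $1-e^{-\log^2\nu}$ on which
$$\pi\{x:\max_k|M_k(x)|>\epsilon\}\le e^{-\log^2\nu}.$$
Under Assumption 2.1 we may also require $\max_k\|M_k\|\le\epsilon$ on $\mathcal G$. This is immediate for finite $S$. On a torus, $M_k$ is $O(\log\nu)$-Lipschitz, so a net of polynomial size suffices.

For $f=g_k+m_k$ we have $J_k=\log\langle e^f\rangle-\langle f\rangle\le\langle e^f-1-f\rangle$. Both $f$ and $M_k$ are $O(\log\nu)$ everywhere, so the exceptional set of locations contributes negligibly. Hence, on $\mathcal G$,
$$\|m_k\|_1\le2\epsilon+e_k,\qquad J_k\le C(\|g_k\|^2+e_k^2+\epsilon^2)\quad\text{whenever }\|g_k\|,e_k\le1.\tag{6}$$

### 3.3. Linearization at the uniform density

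Let $L=\gamma(P)=-P-\frac12P^2+\frac12P^3$.

**Lemma 3.2.** *Every density satisfies $\|1-Pa-L(\log u+J)\|\le CJ$. Moreover, for every $\rho>0$ with $\rho\ge\Gamma$,*
$$\|g_k\|\le C_\rho\,p\sum_{j<k}e^{\rho(s_k-s_j)}\bigl(\|m_j\|_1+J_j\bigr).\tag{7}$$

*Proof.* If $J$ exceeds a fixed positive constant, the first claim follows from (1). Otherwise put $d=u-1$. We have $\|w-1\|\le C\sqrt J$, so we may assume $w\ge1/2$.

Since $u/w=1+(d-Pd)/w$, the difference between $u/w$ and $1+d-Pd$ is $O(J)$ in $L^1$. Thus $r=1+Pd-P^2d+O(J)$ uniformly, and
$$a=1+d+\tfrac12(P-P^2)d+O(J)\quad\text{in }L^1 .$$
It follows that $\|1-Pa-Ld\|\le CJ$. As $\|d-\log u-J\|_1\le2J$, the first claim follows.

By (4), we obtain $g_{k+1}=(I+2pL)g_k+O\bigl(p(\|m_k\|_1+J_k)\bigr)$ uniformly. On $L^2$, the operator $(I+2pL)^j$ has norm at most $e^{\Gamma s_j}$. The operator $L$ maps $L^2$ boundedly into $L^\infty$, and
$$(I+2pL)^k=I+2pL\sum_{j<k}(I+2pL)^j .$$
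So $(I+2pL)^k$ has norm at most $C_\rho e^{\rho s_k}$ on bounded functions. Iterating the recursion gives (7). ∎

This explains the threshold. The sampling noise has size $\sqrt p=\nu^{-\beta/2}$. By the predicted end of the process, at $s=\log\nu$, it has been amplified by a factor $\nu^\Gamma$.

## 4. Large graph limit

### 4.1. Below the threshold

**Theorem 4.1.** *For every kernel $W$ and every $\alpha<\alpha_W$, we have $\Theta/\theta(\nu)\to1$ in $L^1$.*

*Proof.* Choose $\Gamma<\rho<\rho'<\beta/2$. Put $Z_k=\nu e^{-s_k}$ and $E_k=Z_k^{-\rho'}$. Let $K$ be the last index with $Z_K\ge\sqrt{\log\nu}$. Then $K\sim(\log\nu)/(2p)$, $E_K=o(1)$ and $\epsilon=o(E_0)$.

We claim that on $\mathcal G$,
$$\|g_k\|\le E_k\quad\text{and}\quad q_k\le E_k^2\qquad\text{for all }k\le K.$$
Suppose this holds before step $k$. By (3), $e_j\le C(p\log\nu+E_j^2)$ for $j\le k$. By (6), $\|m_j\|_1+J_j\le C(\epsilon+E_j^2)$ for $j<k$. Then (7) gives
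$$\|g_k\|\le C(\epsilon e^{\rho s_k}+E_k^2)\le E_k .$$
Now $J_k=o(1)$ by (6), so $w_k\ge1/2$. By (2) and (5), $q_k\le e^{-Z_k/8}\le E_k^2$. This proves the claim.

The expected number of failures among the first $K$ steps is therefore $o(K)$. By (4), we also have $z_K\le C\sqrt{\log\nu}$ on $\mathcal G$.

By (5), $t_K$ is dominated by a sum of independent exponential variables with means $2p/Z_k$. These means are at most $p$ and their sum is $o(1)$. A Chernoff bound gives $\mathbb P(t_K>1/2)\le e^{-c/p}$. Since $N\Theta$ is at most the number of nodes, this event contributes negligibly in $L^1$.

On $\{t_K\le1/2\}$, the number of later successes is at most the number of unexplored nodes. By Lemma 3.1, its expectation is at most $\mathbb E z_K/p=o(K)$. Hence $N\Theta/K\to1$ in $L^1$. ∎

### 4.2. The excess of spatial reuse

For the rest of the paper Assumption 2.1 holds, and $K$ denotes the first index with $z_K\le\log^2\nu$.

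Each step multiplies $z_k$ by a factor between $1-Cp$ and $1-p\inf W$. Thus $s_K\le C_0\log\nu$. For $k<K$, (2) gives $q_k\le e^{-c\log^2\nu}$. Consequently, for $k\le K$,
$$e_k\le Cp\log\nu,\qquad\text{and}\qquad\|m_k\|\le2\epsilon\ \text{ on }\mathcal G .$$
By (4) and (5),
$$s_K\ge\log\nu-O(\log\log\nu),\qquad\text{and}\qquad s_K=\log\nu+J_K+O(\log\log\nu)\ \text{ on }\mathcal G.\tag{8}$$

**Proposition 4.2.** *Under Assumption 2.1, for every $\alpha\in(0,1)$,*
$$\frac{\Theta}{\theta(\nu)}-1-\frac{J_K}{\log\nu}\to0\quad\text{in probability.}$$

*Proof.* With probability tending to one, none of the first $K$ attempts fails. The $z_k$ decrease geometrically, so $\mathbb E t_K=\mathbb E\sum_{k<K}p/z_k=O(\log^{-2}\nu)$. After $O(p^{-1}\log\log\nu)$ further attempts, either the protocol has ended or $z_k\le1$. In the latter case the mean number of unexplored nodes is at most $1/p$. Hence $N\Theta=K+o(p^{-1}\log\nu)$ in probability, and (8) concludes the proof. ∎

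Since $J_K\ge0$, the estimate is asymptotically a lower bound for these kernels. It fails when the final density of unexplored nodes is polynomially far from uniform.

### 4.3. Leaving the uniform density

Suppose now that $\alpha>\alpha_W$. Choose an eigenvalue $\lambda\in(-1,0)$ with $\gamma(\lambda)=\Gamma$. Let $\varphi$ be a corresponding eigenfunction with $\langle\varphi^2\rangle=1$. It is bounded and has mean zero. Put
$$\omega=\frac\beta{2\Gamma}<1,\qquad s_*=\omega\log\nu .$$
Then $\sqrt p\,e^{\Gamma s_*}=1$. By (8), $k<K$ whenever $s_k\le s_*+O(1)$.

The next lemma adapts to our chain the classical analysis of noisy exit from an unstable equilibrium [12, 13].

**Lemma 4.3.** *For every $\delta>0$ there are constants $D,c>0$ with the following property. Put $k_0=\lfloor(s_*-D)/(2p)\rfloor$. With probability at least $1-\delta$, the event $\mathcal G$ holds and*
$$\|g_k\|\le e^{\Gamma(s_k-s_{k_0})}\quad(k\le k_0),\qquad|\langle\varphi,g_{k_0}\rangle|\ge c.\tag{9}$$
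*Each sign of $\langle\varphi,g_{k_0}\rangle$ has probability within $\delta$ of $1/2$.*

*Proof.* We have $\mathbb E\|m_j\|_1\le C\sqrt{ps_j}+Cp\log\nu$. Hence the variable
$$\Lambda=\sqrt p\sum_{j:\,s_j\le s_*}e^{-\Gamma s_j}\bigl(\|m_j\|_1+\epsilon^2\bigr)$$
has bounded expectation. On $\mathcal G$, as long as the earlier $\|g_j\|$ are at most $1$, (6) and (7) give
$$\|g_k\|\le C_1e^{\Gamma s_k}\Bigl(\Lambda\sqrt p+p\sum_{j<k}e^{-\Gamma s_j}\|g_j\|^2\Bigr).$$
By induction, there is a constant $c_1>0$ such that
$$\|g_k\|\le2C_1\Lambda\sqrt p\,e^{\Gamma s_k}\quad\text{whenever }s_k\le s_*\text{ and }\Lambda\sqrt p\,e^{\Gamma s_k}\le c_1.\tag{10}$$
This gives the first part of (9) once $\Lambda e^{-\Gamma D}$ is small enough.

Put $x_k=\langle\varphi,g_k+M_k\rangle$ and $\xi_{k+1}=\langle\varphi,M_{k+1}-M_k\rangle$. Lemma 3.2 and (4) give
$$x_{k+1}=(1+2p\Gamma)x_k+\xi_{k+1}+O\bigl(p(J_k+p\log\nu)\bigr).$$
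We sum this recursion using (6) and (10). When $\mathcal G$ holds and $\Lambda e^{-\Gamma D}\le c_1$,
$$\frac{x_{k_0}}{\sqrt p\,(1+2p\Gamma)^{k_0}}=\Xi+O(\Lambda^2e^{-\Gamma D})+o(1),\qquad\Xi=\frac1{\sqrt p}\sum_{j<k_0}\frac{\xi_{j+1}}{(1+2p\Gamma)^{j+1}} .$$

Apart from negligible failures, $\xi_{k+1}$ is the centered version of $-p\lambda(\varphi(X)+\varphi(Y))$, up to $O(p^2)$. On bounded intervals of $s_k$, (10) shows that $u_k\to1$ uniformly, in probability. There the conditional variance of $\xi_{k+1}$ is $p^2(2\lambda^2(1+\lambda)+o(1))$. At all steps it is $O(p^2)$.

So the increments of $\Xi$ are $O(\sqrt p)$, and the sum of their conditional variances tends in probability to $\lambda^2(1+\lambda)/(2\Gamma)>0$. These two facts are the hypotheses of the martingale central limit theorem [14, Corollary 3.1]. Hence $\Xi$ converges in law to a centered Gaussian variable with this variance, which does not depend on $D$.

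Choose $c_2$ small and $\Lambda_0$ large, so that $|\Xi|\ge2c_2$ and $\Lambda\le\Lambda_0$ with probability at least $1-\delta/2$. Then choose $D$ so large that the error term is below $c_2$ and the first part of (9) holds. On this event and $\mathcal G$, the variable $x_{k_0}$ has the sign of $\Xi$, and $|x_{k_0}|\ge c_2e^{-\Gamma D}/2$. Finally, $\langle\varphi,M_{k_0}\rangle=o(1)$. ∎

## 5. Spatial reuse above the threshold

### 5.1. Networks with two classes

Let $S=\{1,2\}$, and let $\varphi$ have mean zero and variance one, with $\varphi(1)>0$. Consider the kernels
$$W(x,y)=1-\mu\,\varphi(x)\varphi(y),\qquad0<\mu<1,$$
whose entries are all positive. Their eigenvalues are $1$ and $-\mu$, so $\Gamma=\mu(1-\mu)(2+\mu)/2$.

**Theorem 5.1.** *For such a kernel and $\alpha_W<\alpha<1$, the ratio $\Theta/\theta(\nu)$ converges in law. The limit takes each of the values*
$$\omega+\frac{1-\omega}{W(1,1)},\qquad\omega+\frac{1-\omega}{W(2,2)}$$
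*with probability $1/2$, where $\omega=(1-\alpha)/(2\alpha\Gamma)$.*

*Proof.* Write $g_k=v_k\varphi$. Then $v_{k+1}-v_k=2p\mu\langle\varphi,a_k\rangle$. We work on the event of Lemma 4.3 and suppose $v_{k_0}\ge c$. The other sign is treated in the same way, with the classes exchanged.

If $u(1)\ge u(2)$, weighting by $u$ favors class 1. Thus $P(u\varphi)/Pu\ge P\varphi=-\mu\varphi$. Averaging over the sender gives $\langle\varphi,b\rangle\ge-\mu\langle\varphi,u\rangle$, and so
$$\langle\varphi,a\rangle\ge\tfrac12(1-\mu)\langle\varphi,u\rangle .$$
Since $u_k$ is proportional to $\exp(v_k\varphi+O(\epsilon))$, induction shows that $v_k\ge c+c'(s_k-s_{k_0})$ for $k_0\le k\le K$.

The sender is therefore in class 1 with probability $1-O(e^{-v_k})$. As $W(1,1)>0$, the same holds for the receiver. Hence $\langle\varphi,a_k\rangle=\varphi(1)+O(e^{-v_k})$. Summing gives $v_K=\mu\varphi(1)(s_K-s_*)+O(1)$, and consequently
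$$J_K=v_K\varphi(1)+O(1)=(1-W(1,1))(s_K-s_*)+O(1).$$
By (8), $W(1,1)(s_K-s_*)=(1-\omega+o(1))\log\nu$. Apply Proposition 4.2 and let $\delta\to0$ in Lemma 4.3. ∎

**Corollary 5.2.** *Let $\alpha_*=(2\sqrt7-1)/7$.*

1. *If $\alpha<\alpha_*$, then $\mathbb E\Theta\sim\theta(\nu)$ for every kernel.*
2. *If $\alpha_*<\alpha<1$, then for every $A$ there is a two-class kernel with $\liminf\mathbb E\Theta/\theta(\nu)\ge A$, and for which the limit law of $\Theta/\theta(\nu)$ is not a point mass.*

*Proof.* On $[-1,1]$, the function $\gamma$ is largest at $-\mu_*$, where $\mu_*=(\sqrt7-1)/3$. Its maximum is $\gamma_*=(7\sqrt7-10)/27$, and $1/(1+2\gamma_*)=\alpha_*$. So the first part follows from Theorem 4.1.

For the second part take $\mu=\mu_*$, which fixes $\omega<1$. Let $\pi(1)$ decrease to $\mu/(1+\mu)$. Then
$$W(1,1)=1-\mu\frac{\pi(2)}{\pi(1)}\downarrow0,\qquad W(2,2)\to1-\mu^2,\qquad W(1,2)=1+\mu .$$
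Theorem 5.1 and Fatou's lemma complete the proof. ∎

The kernel $W\equiv1$ has the same degree law and satisfies Theorem 4.1 for all $\alpha<1$. Hence, above $\alpha_*$, no function of $N$ and the degree law approximates the spatial reuse within a factor that is bounded over all kernels.

The example also applies when the degree law is fixed, as in [1]. Fix a large $N$ and take many independent copies of the network. For any $\beta<2\gamma_*=0.631\ldots$, this gives arbitrarily large graphs with limiting degree law Poisson$(\nu)$ and clustering $O(\nu^{-\beta})$, whose spatial reuse exceeds the estimate by any prescribed factor.

### 5.2. Poisson networks in the plane

Let $S=\mathbb R^2/\ell\mathbb Z^2$ with the uniform measure. We regard functions on $S$ as periodic functions on the plane. Let $P_Rf(x)$ be the average of $f$ over the disc of center $x$ and radius $R$.

We call $W$ *planar* if $P$ is a mixture of the operators $P_R$. This is the case when
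$$W(x,y)\ \propto\ \sum_{n\in\mathbb Z^2}\Psi(|x-y+\ell n|)$$
for a non-increasing connection function $\Psi$. The eigenvalues of a planar kernel are its Fourier coefficients.

The eigenvalues of $P_R$ are values of $2\mathcal J_1(t)/t$, where $\mathcal J_1$ is the Bessel function. The minimum of this function is $-0.1322\ldots$. Thus $\alpha_W>0.8$ for every planar kernel.

**Theorem 5.3.** *Let $W$ be a positive Lipschitz planar kernel with no vanishing Fourier coefficient. Then $\mathbb E\Theta\sim\theta(\nu)$ if $\alpha<\alpha_W$, whereas*
$$\liminf_{N\to\infty}\frac{\mathbb E\Theta}{\theta(\nu)}>1\qquad\text{if }\alpha_W<\alpha<1 .$$

**Example 5.4.** Take $\Psi(d)=\mathbb P(\chi>d^\kappa)$, where $\chi$ is the fading and $\kappa\ge1$ is the path-loss exponent. The additional factor $p$ in the link probability represents independent blockage of links.

For Rayleigh fading, $\Psi(d)=e^{-d^\kappa}$. If $\kappa\le2$, this is the characteristic function of a stable law. Then $\Gamma=0$, and the estimate holds for all $\alpha<1$.

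For Rayleigh fading with $\kappa>2$, and for log-normal fading with any positive variance and any $\kappa$, we have $1-\Psi(d)=o(d^2)$ at the origin. So $\Psi(|\cdot|)$ is not a characteristic function, and its Fourier transform is negative on some annulus. Therefore $\alpha_W<1$ for all large $\ell$.

In both of these cases the transform is real-analytic in the radius $|\xi|>0$. In the log-normal case, this is because it is a Gaussian convolution of a bounded function in the variable $\log|\xi|$. Hence Theorem 5.3 applies for all but countably many $\ell$.

To prove Theorem 5.3, we must show that the instability does not saturate at a bounded amplitude. We start with an inequality that uses the geometry of discs. Write $\operatorname{Ent}(f)=\langle f\log f\rangle$.

**Lemma 5.5.** *For every planar kernel and every density $u$,*
$$\operatorname{Ent}(u)+\langle u\log Pu\rangle+2J(u)\ge J(u)/20 .$$

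*Proof.* By concavity of the logarithm, we may assume $P=P_R$.

Divide the disc around $x$ into six equal sectors. Each sector $V$ has diameter $R$, so on $V$ the function $w$ is at least $\int_Vu$ divided by the area of the disc. Each sector thus contributes at most $1$ to $r(x)$, and $r\le6$.

Define a concave function $G$ and a convex function $\psi$ by
$$G(t)=\begin{cases}2t-1-\log2,&t\le\frac12,\\ \log t,&\frac12\le t\le e^2,\\ 2,&t\ge e^2,\end{cases}\qquad\qquad\psi(t)=(\tfrac12-t)_+^2 .$$
We have $\log t\ge G(t)-\psi(t)/t$. For $t\le1/2$, this is the inequality $\log v\ge(v-1/v)/2$ with $v=2t$. Jensen's inequality and $r\le6$ now give
$$\langle u\log w\rangle\ge\langle u,PG(u)\rangle-\langle u/w,P\psi(u)\rangle\ge\langle u,PG(u)\rangle-6\langle\psi(u)\rangle .$$

Write $G=G(u)$ and $u=1+d+f$, where $f=(u-e^2)_+$. Since $G\ge\log u-e^{-2}f$ and $PG\ge-1-\log2$,
$$\langle u,PG\rangle\ge-J+\langle d,PG\rangle-1.9\langle f\rangle .$$
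The spectrum of $P$ lies in $[-1/4,1]$, so polarization gives
$$\langle d,PG\rangle\ge-\tfrac1{16}\langle(d+G)^2\rangle-\tfrac14\langle(d-G)^2\rangle=-\bigl\langle\tfrac14dG+\tfrac5{16}(d-G)^2\bigr\rangle .$$
With $t=G/d$, we have $(d-G)^2=(t+1/t-2)\,dG$. We bound the total loss
$$\tfrac14dG+\tfrac5{16}(d-G)^2+1.9f+6\psi(u)$$
pointwise, in two cases.

- If $u>1$, concavity gives $2/(e^2-1)\le t\le1$. The loss is at most $0.73\,dG+1.9f$. Moreover, $dG+2f\le(u-1)\log u$.
- If $u<1$, then $1\le t\le1+\log2$. The first two terms sum to at most $0.35\,dG\le0.35\,(u-1)\log u$. Also $-\log u\ge1+\log5-5u\ge5(\frac12-u)$, so that $6\psi(u)\le3(1-u)(\frac12-u)_+\le0.6\,(u-1)\log u$.

In both cases the loss is at most $0.95\,(u-1)\log u$. Since $\langle(u-1)\log u\rangle=\operatorname{Ent}(u)+J$, we obtain
$$\langle u\log w\rangle\ge-J-0.95\,(\operatorname{Ent}(u)+J).$$
As $\operatorname{Ent}(u)\ge0$, the lemma follows. ∎

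We next study the limiting dynamics of $g_k$. The proof uses an indefinite quadratic form that increases along trajectories, as in Chetaev's instability method [15]. This form alone could grow through finer and finer oscillations of bounded amplitude. We correct it by an entropy term to exclude that possibility.

**Lemma 5.6.** *Let $W$ be as in Theorem 5.3, with $\Gamma>0$. Let $(h_\tau)_{\tau\in\mathbb R}$ be continuous mean-zero functions on $S$ that solve*
$$\frac{d}{d\tau}h=1-Pa,\qquad u=e^h/\langle e^h\rangle .$$
*Suppose that $h_0\ne0$ and $\|h_\tau\|\le e^{\Gamma\tau}$ for $\tau\le0$. Then $\tau^{-1}\int_0^\tau J(u_t)\,dt$ is unbounded on $[1,\infty)$.*

*Proof.* Put $y_\tau=\int_{-\infty}^\tau(a_t-1)\,dt$. The integral converges uniformly, and $h=-Py$. Let $Q=\langle h,y\rangle$. Since $P$ is symmetric and $h=\log u+J$,
$$Q'=2\langle h,a\rangle=2J+\operatorname{Ent}(u)+\langle b\log u\rangle .$$

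Let $F$ be convolution with a continuous symmetric probability density supported in a disc of radius $\eta$ about the origin. Define
$$\Delta(f)=\operatorname{Ent}(f)-\operatorname{Ent}(Ff),\qquad J_F=J(u)-J(Fu)\ge0 .$$
The log-sum inequality gives
$$\Delta(f)=\max_{v>0}\,\langle f,\log v-F\log Fv\rangle,\tag{11}$$
with equality at $v=f$. So $\Delta$ is nonnegative, homogeneous and subadditive.

*Step 1: for a sufficiently small fixed $\eta$,*
$$Q'-\Delta(a)\ge\tfrac32J_F+\tfrac1{40}J.\tag{12}$$

Since $\Delta(a)\le\Delta(u)+\Delta(b)$,
$$Q'-\Delta(a)\ge2J+\operatorname{Ent}(Fu)+\operatorname{Ent}(Fb)-\langle b\log r\rangle.\tag{13}$$
The kernel is positive and Lipschitz, so $w$ and $r$ lie between two positive constants. By (1) and the identity $r-1=P((u-w)/w)$, the supremum norms and Lipschitz constants of $w-1$ and $r-1$ are $O(\sqrt J)$. So is $\|b-1\|_1$. All these bounds are uniform in $u$ and $\eta$.

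Put $\tilde u=Fb/r$. As $\langle b-1,\log r-F\log r\rangle=O(\eta J)$,
$$\operatorname{Ent}(Fb)-\langle b\log r\rangle=\langle r\,\tilde u\log\tilde u\rangle+O(\eta J).$$
We use the inequality $t\log t\ge t\log w+t-w$ and the identity $\langle r\tilde u\rangle=1$ to get
$$\langle r\,\tilde u\log\tilde u\rangle=\langle u/w,P(\tilde u\log\tilde u)\rangle\ge\langle u\log w\rangle+\langle(u/w)(P\tilde u-w)\log w\rangle .$$
Here $|\tilde u-Fu|\le C\eta\sqrt J\,Fu$ and $PFu=Fw$. Thus $\|P\tilde u-w\|\le C\eta\sqrt J$, and the last term is $O(\eta J)$.

Finally, compare
$$\langle u\log w\rangle=\langle u-1,\log w\rangle+\langle\log w-w+1\rangle$$
with
$$\langle Fu\,\log PFu\rangle=\langle u-1,F\log Fw\rangle+\langle\log Fw-Fw+1\rangle .$$
Corresponding terms differ by $O(\eta J)$.

Insert these estimates in (13) and apply Lemma 5.5 to $Fu$. This gives $Q'-\Delta(a)\ge2J_F+J(Fu)/20-C\eta J$, which implies (12).

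*Step 2: a corrected quadratic form.* For $\tau_0<0$, put
$$T=1+\tau-\tau_0,\qquad \mathcal I(\tau)=Q(\tau)-\Delta(1+y_{\tau_0})-\int_{\tau_0}^\tau\Delta(a_t)\,dt .$$
By (12), $Q$ is non-decreasing, and hence nonnegative. As $\tau_0\to-\infty$, we have $\|y_{\tau_0}\|\to0$ and $\Delta(1+y_{\tau_0})\to0$. Since $h_0\ne0$, we can fix $\tau_0$ so that $1+y_{\tau_0}>0$ and
$$\mathcal I(\tau)\ge\frac1{80}\int_{\tau_0}^\tau J\,dt\ge c\qquad(\tau\ge0).\tag{14}$$

The function $T+y_\tau=1+y_{\tau_0}+\int_{\tau_0}^\tau a_t\,dt$ is positive. Because $\langle y\rangle=0$, we have $Q=\langle\log u,y\rangle$, and so
$$Q=\langle T+y,\log u-F\log Fu\rangle+TJ_F+\langle\log Fu,Fy\rangle .$$
By (11), the first term is at most $\Delta(T+y)$. Subadditivity of $\Delta$ then yields
$$\mathcal I\le TJ_F+\|\log Fu\|_1\,\|Fy\|.\tag{15}$$

*Step 3: the low frequencies.* Given $\zeta>0$, approximate the kernel of $F$ uniformly within $\zeta$ by a trigonometric polynomial. Since $h=-Py$ and no Fourier coefficient of $W$ vanishes,
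$$\|Fy\|\le C_\zeta\|h\|_1+\zeta\|y\|_1 .$$
By (1), both $\|h\|_1$ and $\|\log Fu\|_1$ are at most $C(J+\sqrt J)$. Positivity of $T+y$ gives $\|y\|_1\le2T$. Also $\|a-1\|_1\le C\sqrt J$, so the Cauchy–Schwarz inequality and (14) give $\|y\|_1\le C\sqrt{T\mathcal I}$ for $\tau\ge0$.

We use the first bound on $\|y\|_1$ against the factor $J$ and the second against $\sqrt J$. Then (15) becomes
$$\mathcal I\le TJ_F+C_\zeta J(1+J)+C\zeta\,(TJ+\mathcal I),\tag{16}$$
where $C$ does not depend on $\zeta$.

Suppose that $\int_0^\tau J\,dt=O(\tau)$. The derivative of $h$ is bounded, so $J$ is Lipschitz in time, and therefore $J=O(\sqrt\tau)$. Fix $\zeta$ with $C\zeta\le1/120$. For large $\tau$, (16) and (12) give
$$\tfrac56\,\mathcal I\le T\bigl(J_F+\tfrac1{60}J\bigr)\le\tfrac23\,T\,\mathcal I' .$$
Hence $\mathcal I\ge cT^{5/4}$. The first of these inequalities then gives $J\ge cT^{1/4}$, a contradiction. ∎

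*Proof of Theorem 5.3.* The first statement follows from Theorem 4.1. For the second, let $\mathcal E$ be the event of Lemma 4.3 with $\delta=1/2$. We work on $\mathcal E$.

For $k_0<k\le K$, we have the identity
$$\sum_{i=k_0}^{k-1}\langle g_k+g_{k_0}-g_i-g_{i+1},\,a_i\rangle=0.\tag{17}$$
Indeed, the left side equals $2p\bigl(\sum_{j<i}-\sum_{j>i}\bigr)\langle P(a_j-1),a_i-1\rangle$, with both indices in $[k_0,k)$, and the summand is symmetric.

The ratio $a_i/u_i=(1+r_i)/2$ is bounded. By (4) and Jensen's inequality, for $i,j\le K$,
$$\langle g_j-g_i,a_i\rangle\le J_j-J_i+\log\langle u_ja_i/u_i\rangle+O(\epsilon)\le J_j-J_i+C .$$
Also $g_{i+1}=g_i+O(p)$ and $J_{k_0}\le C$. Put $n=k-k_0$. Then (17) gives $2\sum_{i=k_0}^{k-1}J_i\le n(J_k+C_2)$ for some constant $C_2>0$.

In terms of $B_n=\sum_{i=k_0}^{k_0+n-1}(J_i-C_2)$, this reads
$$2B_n\le n\,(J_{k_0+n}-C_2)=n\,(B_{n+1}-B_n).\tag{18}$$
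Thus $B_n/(n(n+1))$ is non-decreasing.

We claim that there is a constant $T_0$ such that, for large $N$ and every outcome in $\mathcal E$, some $n_1$ with $1\le n_1\le T_0/(2p)$ satisfies $B_{n_1}\ge n_1$.

Suppose not. Choose a sequence of values $N\to\infty$ and outcomes for which this fails with $T_0\to\infty$. Consider the paths $\tau\mapsto g_{k_0+\tau/(2p)}$, linearly interpolated. They are uniformly Lipschitz in time. On bounded time intervals they are also uniformly bounded and uniformly Lipschitz in space. Indeed, $g_k$ is the image under $-P$ of $2p\sum_{j<k}(a_j-1)$, whose $L^1$ norm is at most $C+2(s_k-s_{k_0})_+$ by (9).

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a path $h$. By (3), (4) and (9), this path satisfies the hypotheses of Lemma 5.6. But it also satisfies $\int_0^\tau J\,dt\le(C_2+1)\tau$ for all $\tau>0$. This contradiction proves the claim.

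Now take $n=K-k_0$, which exceeds $n_1$ by (8). From (18) and the monotonicity above,
$$J_K\ge\frac{2B_n}n\ge\frac{2n}{n_1+1}\ge\frac{s_K-s_{k_0}}{T_0}\ge\frac{1-\omega-o(1)}{T_0}\,\log\nu .$$
This holds with probability at least $1/2$, and $J_K\ge0$ always. Proposition 4.2 therefore gives
$$\liminf\frac{\mathbb E\Theta}{\theta(\nu)}\ge1+\frac{1-\omega}{2T_0}>1 .\qquad∎$$

## 6. Conclusions and future work

For the ideal protocol on graphs with a bounded kernel and constant expected degree, the estimate of [1] extends to every mean degree $N^\alpha$ with $\alpha<(2\sqrt7-1)/7$, and this exponent cannot be improved. Beyond it, the protocol can amplify its own sampling noise until the unexplored nodes concentrate in a poorly connected part of the network. The same instability occurs in planar models with fading, even though their clustering tends to zero.

These are statements about growing degrees, and for strong fading the threshold may be very close to $1$. They do not conflict with the simulations of [1], which have moderate degrees and no blockage. We leave open the critical window, the value of the limit in the planar case, and the thresholds of the two variants in [1, Sec. 6] in which a sender tries only one neighbor.
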